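# Martingale Difference Divergence Matrix for Nonstationary Multivariate Time Series: Breakdown Under Random Walk Trends and an Adaptive Remedy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The martingale difference divergence matrix (MDDM) of Lee and Shao (2018) identifies the linear combinations of a stationary time series that are unpredictable in mean. We study the nonstationary case, which they left open. For a series of fixed dimension $p$ made of $m$ random walk trends and an independent stationary mixing component, we derive the limit law of the sample cumulative MDDM. One trend reduces the eigenvalue gap of linearly predictable stationary factors to order $\log n$ and removes that of purely nonlinear factors. Two trends remove both. A Gaussian kernel restores the gap if $m\le2$. If $m\ge3$ and $p$ exceeds twice the number of factors, no bounded isotropic kernel with nonrandom bandwidth $O(\sqrt n)$ does so.

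We then introduce an MDDM whose weight solves a D-optimal design problem. It satisfies finite-sample bounds, in any dimension, that need neither stationarity nor mixing. For every series of fixed dimension with stationary ergodic, square integrable increments, it estimates the number of factors consistently and the loading space at the rate $n^{-1/2}\log^2n$.

## 1. Introduction

Forecasting a vector time series is easier when its predictable part has low dimension. Let $Y_t\in\mathbb R^p$, and suppose that $E(Y_t\mid\mathcal F_{t-1})$ varies only in an $s$-dimensional subspace $\mathcal S$. Pan and Yao (2008) and Lam and Yao (2012) estimated a linear analog of $\mathcal S$ from autocovariances. Lee and Shao (2018) estimated $\mathcal S$ from the eigenvectors of the cumulative MDDM, which also detects factors that are white noise but not martingale differences. For stationary, finitely dependent series, they showed that the $s$th sample eigenvalue exceeds the next by a factor of order at least $n$.

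Many economic and environmental series are not stationary. Lee and Shao applied their method to one such dataset and listed nonstationarity as an open problem, together with growing dimension and the choice of lag. For linear dependence there is a substantial nonstationary theory; see Peña and Poncela (2006), Zhang, Robinson, and Yao (2019), and Hamilton, Ma, and Xi (2026). We know of no counterpart for nonlinear conditional means.

This article gives three results.

1. In a common trends model, we find the limit law of the sample cumulative MDDM (Theorem 1). The ratio estimator counts only the trends. Even with $s$ known, the estimated space is consistent only if there is a single trend and all stationary factors are linearly predictable.
2. In the same model, changing the kernel helps only up to the boundary between recurrent and transient random walks, within the class specified in Theorem 2.
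3. Choosing the weight from the data removes the difficulty (Theorem 3). The resulting bounds allow growing $p$ and a growing number of lags. No differencing, unit root test, or estimate of the cointegration rank is needed.

Section 2 reviews the MDDM. Section 3 studies it under stochastic trends, and Section 4 develops the adaptive matrix and discusses related work. Section 5 concludes. All proofs are in the Supplementary Materials that follow.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $x^*$ for the conjugate transpose. The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$. Time averages are $\bar x=\mathbb P_nx_t=n^{-1}\sum_{t=1}^nx_t$. The relation $x_n\asymp_py_n$ means that both ratios are $O_p(1)$, and $\Rightarrow$ denotes convergence in distribution. Constants $C$ may change from line to line.

## 2. Review of the Martingale Difference Divergence Matrix

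Fix $k_0\ge1$. Given $Y_{1-k_0},\dots,Y_n$, let
$$G_{nj}(\omega)=\mathbb P_n\{(Y_t-\bar Y)e^{i\omega^TY_{t-j}}\},\qquad\omega\in\mathbb R^p .$$
A *weight* is a nonzero symmetric measure $\mu$ on $\mathbb R^p\setminus\{0\}$ with $\int(1\wedge|\omega|^2)\,d\mu<\infty$. Its kernel is $\Psi_\mu(y)=\int(1-\cos\omega^Ty)\,d\mu$. Define
$$\hat\Gamma(\mu)=-\frac1{n^2}\sum_{j=1}^{k_0}\sum_{t,u=1}^n(Y_t-\bar Y)(Y_u-\bar Y)^T\Psi_\mu(Y_{t-j}-Y_{u-j})=\sum_{j=1}^{k_0}\int G_{nj}G_{nj}^*\,d\mu .$$

Let $d\mu_0=c_p^{-1}|\omega|^{-p-1}d\omega$, where $c_p=\pi^{(p+1)/2}/\Gamma((p+1)/2)$. Then $\Psi_{\mu_0}(y)=|y|$ (Székely, Rizzo, and Bakirov 2007), and $\hat\Gamma=\hat\Gamma(\mu_0)$ is the sample cumulative MDDM. Finite weights give bounded kernels, such as the Gaussian kernel.

Lee and Shao estimate $s$ by the minimizer of $\lambda_{i+1}(\hat\Gamma)/\lambda_i(\hat\Gamma)$, which we take over $1\le i<p$. They estimate the projection $\Pi$ onto $\mathcal S$ by an eigenprojection. We write $\hat\Pi_s(\mu)$ for the projection onto the first $s$ eigenvectors of $\hat\Gamma(\mu)$.

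## 3. The MDDM Under Stochastic Trends

### 3.1. A Common Trends Model

Let $p$ be fixed and
$$Y_t=DR_t+V_t,\tag{1}$$
where $D$ is $p\times m$ with orthonormal columns and $m\ge1$. We rotate coordinates so that $D=(I_m,0)^T$. Let $X_t$ be the last $d=p-m$ coordinates of $Y_t$, and split $\omega=(\theta,\xi)\in\mathbb R^m\times\mathbb R^d$. We assume the following.

**(C1)** $R_t$ is a random walk with $R_0=0$. Its iid increments have mean zero, a nonsingular covariance matrix and finite fourth moments. Their characteristic function is bounded away from one in modulus at infinity.

**(C2)** $V_t$ is strictly stationary, centered and independent of $\{R_t\}$, with $E|V_t|^6<\infty$. Its strong mixing coefficients satisfy $\sum_h\alpha(h)^{1/3}<\infty$. The long-run covariance matrix of $X_t$ is nonsingular.

Put $g_j(\xi)=E(X_te^{i\xi^TX_{t-j}})$ and $C_j=E(X_tX_{t-j}^T)$. The population cumulative MDDM of $X_t$ and its Lam–Yao matrix are
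$$\Gamma_X=\frac1{c_d}\sum_{j=1}^{k_0}\int\frac{g_jg_j^*}{|\xi|^{d+1}}\,d\xi,\qquad\mathcal L=\sum_{j=1}^{k_0}C_jC_j^T .$$
Let $\mathcal S$ be the sum of the trend space and the range of $\Gamma_X$. Let $s=\dim\mathcal S$, and let the columns of $B$ be an orthonormal basis of $\mathcal S^\perp$.

**(C3)** $m<s<p$, and $\varepsilon_t=B^TY_t$ satisfies $E(\varepsilon_t\mid V_{t-1},V_{t-2},\dots)=0$.

Thus (1) is a factor model with martingale difference error. It has $m$ trends and $s-m$ stationary factors, all of which the MDDM would identify if the trend coordinates were removed. Of the stationary factors, $r=\operatorname{rank}\mathcal L\le s-m$ are linearly predictable from $X_{t-1},\dots,X_{t-k_0}$. We call the others purely nonlinear.

**Example 1.** Let $X_t=(e_t+e_{t-1}^2-1,\ \varepsilon_t^T)^T$, where $\{e_t\}$ and $\{\varepsilon_t\}$ are independent iid standard normal sequences. The first coordinate is white noise, but it has covariance 2 with its own lagged square. Hence $s=m+1$ and $r=0$.

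### 3.2. The Limit Law

Let $W$ and $Z$ be the independent Brownian limits of $n^{-1/2}R_{\lfloor nu\rfloor}$ and $n^{-1/2}\sum_{t\le nu}X_t$, and let $\bar W=\int_0^1W$. Define
$$\varphi(\theta)=\int_0^1e^{i\theta^TW(u)}du,\qquad\psi(\theta)=\int_0^1\{W(u)-\bar W\}e^{i\theta^TW(u)}du,$$
$$\mathcal G_j(\omega)=\begin{pmatrix}\psi(\theta)\\ \int_0^1\{e^{i\theta^TW(u)}-\varphi(\theta)\}\,dZ(u)+i\varphi(\theta)E(X_tV_{t-j}^T)\omega\end{pmatrix}.$$

For $m=1$ we need more notation. Let $\ell$ be the integral of the squared occupation density of $W$ on $[0,1]$, that is, its self-intersection local time. Rotate $X_t$ so that its first $r$ coordinates span the range of $\mathcal L$. The coordinates of $Y_t$ then form blocks of sizes $1$, $r$ and $d-r$. Let $\mathcal L_1$ be the leading $r\times r$ block of $\mathcal L$, let $\mathcal G_j^\circ$ be $\mathcal G_j$ without its middle block, and let $g_j^\circ$ be the last $d-r$ coordinates of $g_j$. Set
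$$\mathcal T=\frac{2\pi}{c_p}\sum_{j=1}^{k_0}\int\frac{g_j^\circ g_j^{\circ*}}{|\xi|^{d+2}}\,d\xi .$$

**Theorem 1.** Under (C1)–(C3), $N_n\hat\Gamma N_n\Rightarrow\mathcal M$, where $\mathcal M$ is almost surely positive definite and $N_n,\mathcal M$ are as follows.

(i) If $m\ge2$, then $N_n=\operatorname{diag}(n^{-3/4}I_m,\ n^{1/4}I_d)$ and $\mathcal M=\sum_j\int\mathcal G_j\mathcal G_j^*\,d\mu_0$.

(ii) If $m=1$, then $N_n=\operatorname{diag}(n^{-3/4},\ n^{1/4}(\log n)^{-1/2}I_r,\ n^{1/4}I_{d-r})$. The middle diagonal block of $\mathcal M$ is $\ell\mathcal L_1$, and the other entries in the middle rows and columns vanish. The remaining submatrix is
$$\sum_j\int\mathcal G_j^\circ\mathcal G_j^{\circ*}\,d\mu_0+\ell\operatorname{diag}(0,\mathcal T).$$

**Corollary 1.** Assume (C1)–(C3), and write $\hat\lambda_i=\lambda_i(\hat\Gamma)$.

(i) We have $\hat\lambda_i\asymp_pn^{3/2}$ for $i\le m$. If $m=1$, the next $r$ eigenvalues are $\asymp_pn^{-1/2}\log n$. All other eigenvalues are $\asymp_pn^{-1/2}$.

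(ii) The ratio estimator converges in probability to $m$, which is less than $s$.

(iii) If $m=1$ and $r=s-1$, then $\hat\Pi_s(\mu_0)\to_p\Pi$. In every other case, $\|\hat\Pi_s(\mu_0)-\Pi\|\asymp_p1$.

**Remark 1.** With one trend, the stationary block of $\sqrt n\,\hat\Gamma/\log n$ converges in law to $\ell\mathcal L$. To first order, the MDDM is therefore a random multiple of the linear matrix that it was designed to improve. Nonlinear dependence survives in $\mathcal T$, but only at the order of the noise.

### 3.3. Other Kernels

Consider nonrandom rotation invariant weights $\mu_n$ such that, for some $c,C>0$,
$$\int(1\wedge n|\omega|^2)\,d\mu_n\le C\,\mu_n(|\omega|\ge c/\sqrt n).\tag{2}$$
This holds for the kernels $|y|^a$, $0<a<2$. It also holds for every bounded isotropic kernel $\Psi_\mu(y/b_n)$ with $b_n=O(\sqrt n)$, which is the order of the diameter of the data.

**Theorem 2.** Assume (C1)–(C3).

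(i) Let $m\le2$, and let $\mu$ be a finite weight with a positive continuous density on $\mathbb R^p$. Then
$$n\lambda_s(\hat\Gamma(\mu))\to_p\infty,\qquad n\lambda_{s+1}(\hat\Gamma(\mu))=O_p(1),\qquad\hat\Pi_s(\mu)\to_p\Pi .$$

(ii) Let $m\ge3$ and $p>2s$. For all nonrandom rotation invariant weights satisfying (2),
$$\lambda_{m+1}(\hat\Gamma(\mu_n))\asymp_p\lambda_{p-s}(\hat\Gamma(\mu_n)).$$
In particular, the ratio of the $s$th eigenvalue to the next is bounded in probability.

The boundary comes from the local integrability of $|\theta|^{-2}$ on $\mathbb R^m$. This is the criterion of Chung and Fuchs (1951) for the transience of $R_t$.

## 4. Dimension Reduction Without Stationarity

### 4.1. The Adaptive MDDM

In model (1), the stationary factors have a signal of order one only at frequencies with $|\theta|=O(n^{-1/2})$. An isotropic weight puts little mass there. We therefore let the data choose the weight.

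We now drop (1) and (C1)–(C3). Observe $Y_0,\dots,Y_n$, and put $U_t=(Y_{t-1}^T,\dots,Y_{t-k}^T)^T$, replacing unavailable lags by $Y_0$. For a function $h$, let
$$c(h)=\mathbb P_n\{(Y_t-\bar Y)h(U_t)\}.$$
By Crofton's formula, the sample MDDM of $Y_t$ given $U_t$ is an integral of $c(h)c(h)^T$ over indicators of half-spaces. We use Lipschitz versions of these functions:
$$\mathcal H=\{u\mapsto\kappa(\omega^Tu+a):|\omega|\le n,\ a\in\mathbb R\},\qquad\kappa(x)=\max\{-1,\min(1,x)\}.$$

**Definition 1.** Given $\delta>0$, the *adaptive MDDM* $\hat M$ maximizes $\log\det(\delta^2I_p+M)$ over the convex hull of $\{c(h)c(h)^T:h\in\mathcal H\}$. Let $\hat{\mathcal S}$ be the span of its eigenvectors with eigenvalues greater than $\delta^2$. Its dimension is $\hat s$ and its projection is $\hat\Pi$.

The convex hull is compact and the objective is strictly concave, so $\hat M$ exists and is unique. It is unchanged when a constant vector is added to all observations.

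### 4.2. Finite-Sample Guarantees

Let $Y_t$ be square integrable and adapted to a filtration $\mathcal F_t$. Put $m_t=E(Y_t\mid\mathcal F_{t-1})$ and $\eta_t=Y_t-m_t$. The target is
$$\mathcal S_n=\operatorname{span}\{m_t-\bar m:1\le t\le n\},$$
with dimension $s_n$ and projection $\Pi_n$.

Let $\rho(x)=\min(x^2,|x|)$. The strength of the weakest factor is
$$\gamma_n=\inf\{\mathbb P_n\rho(v^T(m_t-\bar m)):v\in\mathcal S_n,\ |v|=1\}.$$
For $F\ge0$, define the approximation error
$$a_n(F)=\inf\mathbb P_n\Big|m_t-w_0-AU_t-\sum_{i\ge1}w_ih_i(U_t)\Big|^2 .$$
The infimum is over $w_0\in\mathbb R^p$, matrices with $\|A\|\le n$, and finite sums with $h_i\in\mathcal H$, $w_i\in\mathbb R^p$ and $\sum_{i\ge1}|w_i|\le F$. Finally, for constants $\sigma>0$ and $L\ge1$, let $\Omega$ be the event
$$\big\|\mathbb P_n\{\eta_t\eta_t^T+E(\eta_t\eta_t^T\mid\mathcal F_{t-1})\}\big\|\le\sigma^2,\qquad\max_{t\le n}|U_t|\le L .$$

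**Theorem 3.** Let $n,p,k\ge1$, $0<\alpha<1$, and
$$\delta\ge10\sigma\sqrt{H/n},\qquad H=4pk\log(6n^2L)+\log(1/\alpha).$$
Put $\Delta(F)=24(2F+1)\sqrt{s_n+1}\,\delta$. With probability at least $P(\Omega)-\alpha$, the following hold for all $F\ge0$ and all unit vectors $b\perp\hat{\mathcal S}$.

(i) $\hat s\le s_n$.

(ii) $\mathbb P_n\rho(b^T(m_t-\bar m))\le\Delta(F)/2+4a_n(F)$.

(iii) If $a_n(F)\le\gamma_n/8$ and $\Delta(F)<\gamma_n$, then $\hat s=s_n$ and
$$\|\hat\Pi-\Pi_n\|\le\Delta(F)/\gamma_n,\qquad\mathbb P_n|b^T(m_t-\bar m)|\le(1+\gamma_n^{-1/2})\Delta(F).$$

Part (i) excludes spurious factors whatever the dynamics. Part (ii) bounds the predictability that is discarded, without an eigenvalue gap. The size of the trends affects $\delta$ only through $\log L$.

For growing $p$, suppose that $k,s_n,F,\sigma$ and $1/\gamma_n$ are bounded, $a_n(F)\le\gamma_n/8$, and $L$ is polynomial in $n$. With $\alpha=1/n$ and the smallest permitted $\delta$, part (iii) gives the rate $\sqrt{p\log n/n}$.

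Next consider
$$Y_t=\Phi_1Y_{t-1}+\cdots+\Phi_qY_{t-q}+\Xi_t,\qquad t\ge1,\tag{3}$$
where the order and the coefficients are unknown.

**(C4)** $\{\Xi_t\}_{t\in\mathbb Z}$ is stationary, ergodic and square integrable, and $\mathcal F_t=\sigma(\Xi_u:u\le t)$. The initial values are square integrable and $\mathcal F_0$-measurable. Also, $\det(I-\sum_j\Phi_jz^j)\ne0$ for $|z|<1$.

Unit roots of any multiplicity and at any frequency are allowed. The process $\Xi_t$ may be nonlinear, with infinite memory, and trends may depend on the stationary factors.

**Corollary 2.** Assume (3) and (C4) with $p$ fixed. Take $k=\lceil\log n\rceil$ and $\delta=n^{-1/2}\log^2n$.

(i) $P(\hat s\le s_n)\to1$, and $\mathbb P_n\rho(b^T(m_t-\bar m))\to_p0$ uniformly over unit $b\perp\hat{\mathcal S}$.

(ii) If $1/\gamma_n=O_p(1)$, then $P(\hat s=s_n)\to1$ and $\|\hat\Pi-\Pi_n\|=O_p(n^{-1/2}\log^2n)$.

(iii) If $Y_t-Y_{t-1}=\Xi_t$, the condition in (ii) holds automatically, and $\mathcal S_n$ is almost surely eventually equal to a nonrandom space. In this case $Y_0$ may be arbitrary, with $m_t$ defined as $Y_{t-1}+E(\Xi_t\mid\mathcal F_{t-1})$.

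(iv) Under (1) and (C1)–(C3), that space is $\mathcal S$, and $\|(I-\hat\Pi)D\|=O_p(n^{-1}\log^2n)$.

### 4.3. Related Work and Practical Issues

Kasparis (2010) and Wang and Phillips (2012) studied specification tests with integrated regressors, and self-intersection local time appears in the latter work. Zhu et al. (2020) showed that distance-based dependence measures become linear in high dimension. Remark 1 is an analogous effect in fixed dimension.

Maximizing over instruments goes back to Bierens (1990), and half-space instruments were used by Escanciano (2006). The quantity $a_n(F)$ follows Barron (1993). The determinant criterion and its optimality condition are those of Kiefer and Wolfowitz (1960). Here they turn a supremum over instruments into a single matrix suitable for eigen-decomposition.

The optimization over $M$ is concave, but the search over $h$ is not. A grid search has size polynomial in $nL$ and exponential in $pk$, and we do not claim a fast algorithm for large $pk$. The proof of Theorem 3(i) applies to every matrix in the convex hull, so an incomplete search does not cause overestimation.

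## 5. Summary and Conclusion

In the common trends model, the original MDDM fails to count the stationary factors, and the isotropic kernels of Theorem 2 restore their eigenvalue gap only when the trends are recurrent. A D-optimal weight recovers these factors for any number of trends, and its finite-sample bounds hold without stationarity. The limit law for trends that depend on the stationary component remains open, as does efficient computation in high dimension.

## Supplementary Materials

### S.1. Two Lemmas

Let $q_t$ be a centered fixed function of $(V_t,\dots,V_{t-k_0})$, and let the scalars $w_t$ be functions of $\{R_u\}$. Davydov's (1968) inequality bounds the covariance of two variables by $C\alpha^{1/3}$ times the product of their $L^3$ norms, where $\alpha$ is their mixing coefficient. Conditioning on $\{R_u\}$ therefore gives
$$E\Big|\sum_tw_tq_t\Big|^2\le C\|q_0\|_{L^3}^2\sum_tE|w_t|^2 .\tag{S1}$$
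Write $G_{nj}^R$ and $G_{nj}^X$ for the first $m$ and last $d$ coordinates of $G_{nj}$, and put
$$F_{nj}(\omega)=\begin{pmatrix}n^{-1/2}G^R_{nj}(\omega/\sqrt n)\\ n^{1/2}G^X_{nj}(\omega/\sqrt n)\end{pmatrix},\qquad\varphi_n(\theta)=\mathbb P_ne^{i\theta^TR_t}.$$

**Lemma 1.** Assume (C1) and (C2).

(a) $E|\varphi_n(\theta)|^2\le C/\{n(1\wedge|\theta|^2)\}$.

(b) $nE|G_{nj}^X(\omega)-g_j(\xi)\varphi_n(\theta)|^2+n^{-1}E|G_{nj}^R(\omega)|^2\le C(1\wedge n|\omega|^2)$.

(c) The fields $F_{nj}(\omega)$ and $\varphi_n(\theta/\sqrt n)$ converge jointly to $\mathcal G_j(\omega)$ and $\varphi(\theta)$ in finite-dimensional distributions. Integrals of their pairwise products, with or without conjugation, against finite measures of bounded support converge jointly in law.

*Proof.* By (C1), the characteristic function of an increment has modulus at most $1-c(1\wedge|\theta|^2)$. Summing a geometric series proves (a).

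Let $\tilde g_j(\omega)=E(X_te^{i\omega^TV_{t-j}})$ and $q_t(\omega)=X_te^{i\omega^TV_{t-j}}-\tilde g_j(\omega)$. Then
$$G_{nj}^X(\omega)=\tilde g_j(\omega)\,\mathbb P_ne^{i\theta^TR_{t-j}}+n^{-1/2}f_n(\omega),\tag{S2}$$
$$f_n(\omega)=n^{-1/2}\sum_tq_t(\omega)e^{i\theta^TR_{t-j}}-\sqrt n\,\bar X\,\mathbb P_ne^{i\omega^TY_{t-j}} .$$
Here $f_n(0)=0$, and $E|f_n|^2\le C$ by (S1). We have $\|q_t(\omega)-q_t(\omega')\|_{L^3}\le C|\omega-\omega'|$ and $E|R_t|^2\le Cn$. Independence and the fourth moments of $V_t$ give $E\{n|\bar X|^2(\mathbb P_n|Y_{t-j}|)^2\}\le Cn$. Hence
$$E|f_n(\omega)-f_n(\omega')|^2\le Cn|\omega-\omega'|^2 .\tag{S3}$$

Next, $|\tilde g_j(\omega)|\le C(1\wedge|\omega|)$ and $|\tilde g_j(\omega)-g_j(\xi)|\le C(1\wedge|\theta|)$. The first average in (S2) differs from $\varphi_n$ by at most $2j/n$. With (a), this proves the bound on $G^X_{nj}$ in (b).

The function $n^{-1/2}G^R_{nj}(\cdot/\sqrt n)$ vanishes at zero. It is bounded by $n^{-1/2}\mathbb P_n|Y_t-\bar Y|$ and has Lipschitz constant at most $n^{-1}\mathbb P_n(|Y_t-\bar Y||Y_{t-j}|)$. Both variables are bounded in $L^2$, which completes (b).

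For (c), note that $\sqrt n\,\tilde g_j(\omega/\sqrt n)\to iE(X_tV_{t-j}^T)\omega$. By (S1),
$$f_n(\omega/\sqrt n)=n^{-1/2}\sum_tX_t\{e^{i\theta^TR_{t-j}/\sqrt n}-\varphi_n(\theta/\sqrt n)\}+o_p(1).$$
Freezing $R_{t-j}$ on each of $K$ equal time blocks changes this sum by $O(K^{-1/2})$ in $L^2$, again by (S1). The invariance principle holds for $R_t$. It holds for $X_t$ because $X_t$ has three moments and $\sum\alpha(h)^{1/3}<\infty$ (Herrndorf 1984). Letting $n\to\infty$ and then $K\to\infty$ gives the stochastic integral in $\mathcal G_j$. The other terms converge jointly with it by continuous mapping.

By (S3) and the bounds above, all the rescaled fields are Lipschitz in mean square on bounded sets, uniformly in $n$. The integrals in (c) are therefore uniformly approximated in $L^1$ by Riemann sums. ∎

Given $W$, the field $\mathcal G_j$ is Gaussian with a smooth covariance. We use its continuous version.

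**Lemma 2.** Fix $a>0$. Almost surely, no nonzero $b\in\mathbb R^p$ satisfies $b^T\mathcal G_1(\theta,0)=0$ for all $|\theta|<a$.

*Proof.* Condition on $W$. Consider the centered functions $\cos\theta^TW$ and $\sin\theta^TW$, $|\theta|<a$, in $L^2[0,1]$. Differentiation in $\theta$ shows that their closed span contains all centered polynomials of $W$. The span is thus infinite-dimensional. We can choose $K\ge p$ linearly independent functions $f_l$ among them such that the $m\times K$ matrix with columns $\int(W-\bar W)f_l$ has rank $m$.

The corresponding real or imaginary parts of $\mathcal G_1(\theta,0)$ form a $p\times K$ matrix whose first $m$ rows are this matrix. Its last $d$ rows equal $(\int f_l\,dZ)_l$ plus a constant, and so have a joint density. The matrix has rank $p$ almost surely. ∎

### S.2. Proof of Theorem 1

Lemma 1(a) gives
$$E|\varphi_n(\theta/\sqrt n)|^2\le C\{(1\wedge|\theta|^{-2})+n^{-1}\}.\tag{S4}$$

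(i) A change of variables gives $N_n\hat\Gamma N_n=\sum_j\int F_{nj}F_{nj}^*\,d\mu_0$. Since $|g_j(\xi)|\le C(1\wedge|\xi|)$, Lemma 1(b) and (S4) yield
$$E|F_{nj}(\omega)|^2\le C(1\wedge|\omega|^2)+C|\xi|^2(1\wedge|\theta|^{-2}).$$
For $m\ge2$ we have $\int|\xi|^2|\omega|^{-p-1}d\xi=C|\theta|^{1-m}$, so this bound is $\mu_0$-integrable. The contribution from outside $\{K^{-1}\le|\omega|\le K\}$ thus tends to zero in $L^1$ as $K\to\infty$, uniformly in $n$. By Fatou's lemma the same is true of the limit. Lemma 1(c) proves the convergence, and Lemma 2 proves positive definiteness.

(ii) Put $S_{nj}(\omega)=\sqrt n\,g_j(\xi/\sqrt n)\varphi_n(\theta/\sqrt n)$, and write $F_{nj}=E_{nj}+(0,S_{nj}^T)^T$. By Lemma 1(b), $E|E_{nj}|^2\le C(1\wedge|\omega|^2)$. Substituting for $\xi$ gives
$$\sum_j\int S_{nj}S_{nj}^*\,d\mu_0=\int_{\mathbb R}|\varphi_n(\theta/\sqrt n)|^2\,w(\theta/\sqrt n)\,d\theta,\tag{S5}$$
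where
$$w(\theta)=\frac1{c_p}\sum_j\int\frac{g_j(\xi)g_j(\xi)^*}{(\theta^2+|\xi|^2)^{(d+2)/2}}\,d\xi .$$
Now $g_j(\xi)=iC_j\xi+O(|\xi|^2)$, and the unit ball of $\mathbb R^d$ has volume $c_p/\pi$. Polar coordinates give
$$w(\theta)=\pi^{-1}\mathcal L\log(1/|\theta|)+O(1)\quad(|\theta|\le1),\qquad w(\theta)=O(\theta^{-2})\quad(|\theta|>1).$$
In particular $w$ is integrable, and it is bounded outside its leading $r\times r$ block. Since $|g_j^\circ(\xi)|\le C(1\wedge|\xi|^2)$, its last diagonal block tends to $\mathcal T/(2\pi)$ as $\theta\to0$.

By (S4), the part of (S5) over $|\theta|>K\ge1$ has expected norm at most $C(\log n)/K+Cn^{-1/2}$. Outside the leading block, the bound is $C/K+Cn^{-1/2}$. On $|\theta|\le K$ we use Lemma 1(c) and $|\varphi_n|\le1$. Plancherel's theorem gives $\int|\varphi|^2=2\pi\ell$. Therefore, jointly:

- the leading block of (S5), divided by $\log n$, converges in law to $\ell\mathcal L_1$;
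- the last diagonal block converges in law to $\ell\mathcal T$;
- the off-diagonal blocks are $O_p(1)$.

Divide the middle block of $F_{nj}$ by $\sqrt{\log n}$, and denote the two resulting summands by $\tilde E_{nj}$ and $\tilde S_{nj}$. Then $N_n\hat\Gamma N_n$ is the sum over $j$ of the Gram matrices of $\tilde E_{nj}+\tilde S_{nj}$ in $L^2(\mu_0)$.

On each ball $\{|\omega|\le K\}$ we have $|\tilde S_{nj}(\omega)|\le o(1)|\omega|$, so its norm there vanishes. Its total norm is $O_p(1)$. Outside the ball, $\tilde E_{nj}$ has expected squared norm at most $C/K$. By the Cauchy–Schwarz inequality, the cross terms vanish in probability.

The middle block of $\tilde E_{nj}$ tends to zero in norm. As in (i), the Gram matrix of its other rows converges to $\int\mathcal G_j^\circ\mathcal G_j^{\circ*}d\mu_0$, jointly with (S5). This proves the convergence. Lemma 2, $\ell>0$ and $\mathcal L_1>0$ give positive definiteness. ∎

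### S.3. Proof of Corollary 1

The extreme eigenvalues of $N_n\hat\Gamma N_n$ are $\asymp_p1$. By the min–max principle, $\hat\lambda_i\asymp_p\lambda_i(N_n^{-2})$. This proves (i) and (ii).

For any weight, $\hat\Gamma(\mu)\ge\lambda_s(\hat\Gamma(\mu))\hat\Pi_s(\mu)$, so
$$\|\hat\Pi_s(\mu)-\Pi\|^2\le\|B^T\hat\Gamma(\mu)B\|/\lambda_s(\hat\Gamma(\mu)).\tag{S6}$$
If $m=1$ and $r=s-1$, the right side is $O_p(1/\log n)$ for $\mu=\mu_0$.

In the other cases, $n^{-1/2}\hat\Gamma^{-1}\Rightarrow J=\operatorname{diag}(0,Q^{-1})$. Here $Q$ is the Schur complement in $\mathcal M$ on the last block of coordinates, which has size $d$ if $m\ge2$ and $d-r$ if $m=1$. This block contains unit vectors $v\in\mathcal S$ and $b\in\mathcal S^\perp$. We claim that $v^TQb\ne0$ almost surely.

Condition on $W$. Regard $\mathcal G_b=(b^T\mathcal G_j)_j$ and $\mathcal G_v=(v^T\mathcal G_j)_j$ as elements of $L^2(\mu_0)^{k_0}$, with the real inner product. Let $y$ be the residual of $\mathcal G_b$ after projection on the $m$ trend rows. Lemma 2 gives $y\ne0$. Since $b^Tg_j=0$, the matrix $\mathcal T$ does not contribute, and $v^TQb=\langle\mathcal G_v,y\rangle$.

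Let $\mathcal I$ be the Hilbert–Schmidt operator sending $f\in L^2[0,1]$ to the element all of whose components are $\int f(u)\{e^{i\theta^TW(u)}-\varphi(\theta)\}du$. By (C3), $\mathcal G_b$ consists only of the stochastic integral, so it lies in the closure of the range of $\mathcal I$. As $\langle\mathcal G_b,y\rangle=\|y\|^2>0$, we have $\mathcal I^*y\ne0$.

By (C2), $v^TZ$ is a multiple of $b^TZ$ plus an independent nondegenerate Brownian motion. Given $W$ and $b^TZ$, the variable $\langle\mathcal G_v,y\rangle$ is therefore normal, with variance a positive multiple of $\|\mathcal I^*y\|^2$. This proves the claim, and hence $\Pi J\ne J\Pi$ almost surely.

Since $\hat\Pi_s(\mu_0)$ commutes with $\hat\Gamma^{-1}$,
$$2\|\hat\Pi_s(\mu_0)-\Pi\|\ge\frac{\|\Pi\hat\Gamma^{-1}-\hat\Gamma^{-1}\Pi\|}{\|\hat\Gamma^{-1}\|}\Rightarrow\frac{\|\Pi J-J\Pi\|}{\|J\|}>0 .\qquad∎$$

### S.4. Proof of Theorem 2

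(i) The functions $g_j$ vanish in the directions of $B$. Lemma 1(b) thus gives $\|B^T\hat\Gamma(\mu)B\|=O_p(1/n)$, which bounds $\lambda_{s+1}$. By (S6), it remains to show that $n\lambda_s\to_p\infty$.

Let $\chi(\xi)=Ee^{i\xi^TX_t}$ and $\psi_n(\theta)=n^{-1/2}\mathbb P_n\{(R_t-\bar R)e^{i\theta^TR_t/\sqrt n}\}$. By (S1) and Lemma 1(b),
$$n^{-1/2}G^R_{nj}(\theta/\sqrt n,\xi)=\chi(\xi)\psi_n(\theta)+o(1),\qquad G^X_{nj}(\theta/\sqrt n,\xi)=g_j(\xi)\varphi_n(\theta/\sqrt n)+o(1).$$
The errors tend to zero in $L^2$, uniformly for bounded $(\theta,\xi)$.

Suppose $z\chi+x^Tg_j\equiv0$ for all $j$, where $z\in\mathbb C$ and $x$ lies in the complexified range of $\Gamma_X$. Taking $\xi=0$ gives $z=0$, and the definition of $\Gamma_X$ then gives $x=0$. By compactness, there are $K_0,c>0$ such that, for all such $z$ and $x$,
$$\sum_j\int_{|\xi|\le K_0}|z\chi+x^Tg_j|^2d\xi\ge c(|z|^2+|x|^2).$$

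Take $b=(\beta/\sqrt n,v)\in\mathcal S$. Restrict the integral defining $\hat\Gamma(\mu)$ to $|\theta|\le K/\sqrt n$, $|\xi|\le K_0$, where the density of $\mu$ is bounded below. Uniformly in $b$,
$$n\,b^T\hat\Gamma(\mu)b\ge c'n^{1-m/2}\{\vartheta_{n,K}+o_p(1)\}(|\beta|^2+|v|^2).$$
Here $c'>0$ does not depend on $K$, and $\vartheta_{n,K}$ is the sample version of
$$\vartheta_K=\min\Big\{\int_{|\theta|\le K}|\varphi|^2d\theta,\ \min_{|\beta|=1}\int_{|\theta|\le K}|\beta^T\psi|^2d\theta\Big\}>0 .$$
By Donsker's theorem, $\vartheta_{n,K}\Rightarrow\vartheta_K$. Since $|\beta|^2+|v|^2\ge|b|^2$, this settles $m=1$.

For $m=2$, the functions $\varphi$ and $\beta^T\psi$, $\beta\ne0$, are Fourier transforms of nonzero signed measures on $W[0,1]$. This set has zero area by Lévy's theorem (Mörters and Peres 2010, chap. 2). By Plancherel's theorem, none of these transforms is square integrable. Monotonicity in $K$ and compactness of the unit circle give $\vartheta_K\uparrow\infty$ almost surely, which completes (i).

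(ii) Let $A_n$ be the left side of (2). Lemma 1(a) and (b), with $|\varphi_n|\le1$, give
$$nE|G^X_{nj}(\omega)|^2\le C(1\wedge n|\omega|^2)\,|\omega|^2/|\theta|^2 .$$
For $m\ge3$, the spherical average of $|\omega|^2/|\theta|^2$ is finite. The stationary block of $\hat\Gamma(\mu_n)$ therefore has expected trace $O(A_n/n)$. By the min–max principle, $\lambda_{m+1}=O_p(A_n/n)$.

For the lower bound, let $de$ be the uniform probability measure on the unit sphere, and put
$$z_n(\omega)=\sqrt n\,B^TG_{n1}(\omega),\qquad M_n(h)=\int z_n(he)z_n(he)^*\,de .$$
We claim that
$$\lim_{x\downarrow0}\limsup_n\sup_{h\ge c/\sqrt n}P\{\lambda_{\min}(M_n(h))<x\}=0 .\tag{S7}$$
By passing to subsequences, it suffices to consider $\sqrt n\,h_n\to a\in[c,\infty]$.

If $a<\infty$, Lemma 1(c) and the mean square Lipschitz bound give
$$M_n(h_n)\Rightarrow\int B^T\mathcal G_1(ae)\mathcal G_1(ae)^*B\,de .$$
The field $B^T\mathcal G_1$ depends only on $\theta$, which ranges over the ball of radius $a$. The limit is positive definite by Lemma 2.

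Let $a=\infty$. For almost every pair $e,e'$, all of $e,e',e\pm e'$ have nonzero trend components. Let $\omega_n$ be $h_n$ times any of $e,e',2e,2e',e\pm e'$. By (S1) and Lemma 1(a),
$$\mathbb P_ne^{i\omega_n^TY_{t-1}}\to_p0,\qquad\mathbb P_n\{\varepsilon_t\varepsilon_t^Te^{i\omega_n^TY_{t-1}}\}\to_p0 .$$
The first limit shows that $z_n(h_ne)$ differs by $o_p(1)$ from the martingale sum $n^{-1/2}\sum_t\varepsilon_t\exp(ih_ne^TY_{t-1})$, and likewise for $e'$. The second limit, with $\mathbb P_n\varepsilon_t\varepsilon_t^T\to\operatorname{var}(\varepsilon_t)>0$, gives nonrandom limits for all their quadratic covariations. The largest increment tends to zero in $L^2$.

These are the conditions of the martingale central limit theorem (Hall and Heyde 1980, Theorem 3.2). Hence $z_n(h_ne)$ and $z_n(h_ne')$ converge to independent copies of a circular complex normal vector $z$ with covariance $\operatorname{var}(\varepsilon_t)$.

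Put $f(z)=\operatorname{Re}(zz^*)/(1+|z|^2)$. Bounded convergence of the first two moments gives $\int f(z_n(h_ne))\,de\to_pEf(z)>0$. This integral is a lower bound for $M_n(h_n)$, so (S7) follows.

Now use the radial part of $\mu_n$, restricted to $h\ge c/\sqrt n$. By (S7), Fubini's theorem and Markov's inequality, the radii with $\lambda_{\min}(M_n(h))\ge x$ carry at least half of its mass, with limiting probability as close to one as desired when $x$ is small. On this event, (2) gives
$$\lambda_{p-s}(\hat\Gamma(\mu_n))\ge\lambda_{\min}(B^T\hat\Gamma(\mu_n)B)\ge xA_n/(2Cn).$$
Finally, $m+1\le s<s+1\le p-s$. ∎

### S.5. Proof of Theorem 3

*Step 1: the noise.* Write $c(h)=c_0(h)+e(h)$, where
$$c_0(h)=\mathbb P_n\{(m_t-\bar m)h(U_t)\}\in\mathcal S_n,\qquad e(h)=\mathbb P_n\{(\eta_t-\bar\eta)h(U_t)\}.$$
For square integrable martingale differences $d_t$, Theorem 2.1 of Bercu and Touati (2008) states that
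$$P\Big(\Big|\sum_td_t\Big|\ge x,\ \sum_t\{d_t^2+E(d_t^2\mid\mathcal F_{t-1})\}\le y\Big)\le2e^{-x^2/(2y)} .$$

On the ball of radius $L$, only intercepts $|a|\le nL+1$ are needed in $\mathcal H$. Approximate $\omega$ within $1/(2nL)$ and $a$ within $1/(2n)$. This gives a nonrandom uniform $1/n$-net of $\mathcal H$ on that ball, with at most $(6n^2L)^{pk+1}$ elements. The unit sphere has a $1/2$-net with at most $5^p$ elements.

Apply the inequality with $d_t=b^T\eta_th(U_t)$, $y=n\sigma^2$ and $x=\sigma\sqrt{2nH}$, for $b$ and $h$ in these nets. The union bound is at most $\alpha$. Outside this exceptional event, on $\Omega$,
$$\sup_h|\mathbb P_n\eta_th(U_t)|\le2\sigma\{\sqrt{2H/n}+1/n\}\le5\sigma\sqrt{H/n}.$$
As $1\in\mathcal H$, it follows that $\sup_h|e(h)|\le\delta$. The rest of the proof is deterministic.

*Step 2: the design.* Step 1 gives $\operatorname{tr}\{(I-\Pi_n)\hat M\}\le\delta^2$. Hence $\sum_{i>s_n}\lambda_i(\hat M)\le\delta^2$, which proves (i).

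The derivative of the objective at $\hat M$ in the direction $c(h)c(h)^T-\hat M$ is nonpositive. Therefore
$$c(h)^T(\delta^2I+\hat M)^{-1}c(h)\le\sum_i\frac{\lambda_i(\hat M)}{\delta^2+\lambda_i(\hat M)}\le s_n+1 .$$
For a unit vector $b\perp\hat{\mathcal S}$, the Cauchy–Schwarz inequality gives
$$\{b^Tc(h)\}^2\le(s_n+1)(\delta^2+b^T\hat Mb)\le2(s_n+1)\delta^2 .$$
With $\nu(b)=\sup_h|b^Tc_0(h)|$, we conclude that
$$\nu(b)\le3\sqrt{s_n+1}\,\delta .\tag{S8}$$

*Step 3: from instruments to conditional means.* Let $v$ be any unit vector and $x_t=v^T(m_t-\bar m)$. An approximation in the definition of $a_n(F)$ gives $x_t=y_t+r_t$, with $y_t=l_t+f_t$. Here $l_t$ is affine in $U_t$ with slope at most $n$, and $f_t=\sum_i(v^Tw_i)h_i(U_t)$, so $|f_t|\le F$. Define
$$z_t=(F+1)\,\kappa\{l_t/(F+1)\}+f_t .$$
This is a combination of elements of $\mathcal H$, and so $\mathbb P_nx_tz_t\le(2F+1)\nu(v)$.

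If $|l_t|\le F+1$, then $z_t=y_t$. Otherwise $z_t$ has the sign of $y_t$ and $1\le|z_t|\le|y_t|$. In both cases $y_tz_t\ge\max\{z_t^2,\rho(y_t)\}$, and therefore
$$x_tz_t\ge y_tz_t-(z_t^2+r_t^2)/2\ge\{\rho(y_t)-r_t^2\}/2 .$$
The function $\sqrt\rho$ is subadditive, so $\rho(x_t)\le2\rho(y_t)+2r_t^2$. Averaging and taking the infimum over approximations gives
$$\mathbb P_n\rho(x_t)\le4(2F+1)\nu(v)+4a_n(F).\tag{S9}$$
With $v=b$ and (S8), this proves (ii).

*Step 4: recovery.* Suppose $\Pi_nb\ne0$, and take $v=\Pi_nb/|\Pi_nb|$. Then $\nu(b)=|\Pi_nb|\,\nu(v)$ and $\mathbb P_n\rho(x_t)\ge\gamma_n\ge8a_n(F)$. Thus (S8) and (S9) give
$$|\Pi_nb|\,\mathbb P_n\rho(x_t)\le\Delta(F).\tag{S10}$$
So $|\Pi_nb|\le\Delta(F)/\gamma_n<1$ for every unit $b\perp\hat{\mathcal S}$. This forces $\hat s\ge s_n$, and with (i) it proves the bound on $\|\hat\Pi-\Pi_n\|$.

Finally, $|x|\le\rho(x)+\sqrt{\rho(x)}$ implies $\mathbb P_n|x_t|\le(1+\gamma_n^{-1/2})\mathbb P_n\rho(x_t)$. Multiplying by $|\Pi_nb|$ and using (S10) proves the last assertion. ∎

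### S.6. Proof of Corollary 2

Let $\zeta_t=E(\Xi_t\mid\mathcal F_{t-1})$. Then $m_t=\sum_j\Phi_jY_{t-j}+\zeta_t$, and $\eta_t=\Xi_t-\zeta_t$ is stationary and ergodic. The powers of the companion matrix of (3) grow at most polynomially. Hence $P(\Omega)\to1$ for a large constant $\sigma$ and a large power $L$ of $n$. With $\alpha=1/n$ we have $H=O(\log^2n)$, so Theorem 3 applies for large $n$.

By martingale convergence, $\zeta_t$ is an $L^2$ limit of functions of finitely many lags of $\Xi_t$. Since $\kappa$ is bounded and nonconstant, the functions $\kappa(\omega^Tx+a)$ span a dense subspace of $L^2$ for any finite measure (Hornik 1991, Theorem 1). Any fixed number of lags of $\Xi_t$ is a fixed linear function of $U_t$, once $t$ and $k$ are large. The ergodic theorem now shows that for each $\epsilon>0$ there is a constant $F$ with $\limsup_na_n(F)\le\epsilon$ almost surely. Parts (i) and (ii) follow from Theorem 3.

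For (iii), translation invariance allows us to take $Y_0=0$. The increments $m_t-m_{t-1}=\Xi_{t-1}+\zeta_t-\zeta_{t-1}$ are stationary and ergodic. So $\mathcal S_n$ eventually equals the span $\mathcal S_\infty$ of their support. Subadditivity of $\sqrt\rho$ gives
$$\mathbb P_n\rho(v^T(m_t-\bar m))\ge\frac1{4n}\sum_{t=2}^n\rho(v^T(m_t-m_{t-1})).$$
As $\rho$ is Lipschitz, the right side converges almost surely, uniformly over unit $v\in\mathcal S_\infty$, to a continuous positive limit. Thus $\liminf\gamma_n>0$.

For (iv), the increments of (1) are stationary and ergodic. The variable $X_t$ is $\mathcal F_t$-measurable, since it is the limit of the averages of $X_t-X_{t-j}$ over $j$. By (C3), $B^Tm_t=0$, so $\mathcal S_\infty\subset\mathcal S$.

Conversely, let $v\perp\mathcal S_\infty$. Then $v^TY_t-v^T\eta_t$ does not depend on $t$. So $v^TY_t$ is bounded in $L^2$, which forces $D^Tv=0$. The ergodic theorem then gives $v^TY_t=v^T\eta_t$. This is mean independent of the past of $X_t$, so $v\perp\mathcal S$. Hence $\mathcal S_\infty=\mathcal S$.

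Finally, $m_t=DR_{t-1}+V_{t-1}+\zeta_t$ and $b^T(m_t-\bar m)=(\Pi b)^T(m_t-\bar m)$. The two bounds in Theorem 3(iii) give, uniformly over unit $b\perp\hat{\mathcal S}$,
$$\mathbb P_n|b^TD(R_{t-1}-\mathbb P_nR_{t-1})|=O_p(\delta).$$
By Donsker's theorem, the left side is at least $\sqrt n\,|D^Tb|$ times a variable converging in law to $\min_{|\beta|=1}\int_0^1|\beta^T(W-\bar W)|>0$. Hence $\|(I-\hat\Pi)D\|=O_p(\delta/\sqrt n)$. ∎

## References

Barron, A. R. (1993), "Universal Approximation Bounds for Superpositions of a Sigmoidal Function," *IEEE Transactions on Information Theory*, 39, 930–945.

Bercu, B., and Touati, A. (2008), "Exponential Inequalities for Self-Normalized Martingales With Applications," *Annals of Applied Probability*, 18, 1848–1869.

Bierens, H. J. (1990), "A Consistent Conditional Moment Test of Functional Form," *Econometrica*, 58, 1443–1458.

Chung, K. L., and Fuchs, W. H. J. (1951), "On the Distribution of Values of Sums of Random Variables," *Memoirs of the American Mathematical Society*, 6.

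Davydov, Yu. A. (1968), "Convergence of Distributions Generated by Stationary Stochastic Processes," *Theory of Probability and Its Applications*, 13, 691–696.

Escanciano, J. C. (2006), "A Consistent Diagnostic Test for Regression Models Using Projections," *Econometric Theory*, 22, 1030–1051.

Hall, P., and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, New York: Academic Press.

Hamilton, J. D., Ma, X., and Xi, J. (2026), "Principal Component Analysis for a Mix of Stationary and Nonstationary Variables," arXiv:2608.23732.

Herrndorf, N. (1984), "A Functional Central Limit Theorem for Weakly Dependent Sequences of Random Variables," *Annals of Probability*, 12, 141–153.

Hornik, K. (1991), "Approximation Capabilities of Multilayer Feedforward Networks," *Neural Networks*, 4, 251–257.

Kasparis, I. (2010), "The Bierens Test for Certain Nonstationary Models," *Journal of Econometrics*, 158, 221–230.

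Kiefer, J., and Wolfowitz, J. (1960), "The Equivalence of Two Extremum Problems," *Canadian Journal of Mathematics*, 12, 363–366.

Lam, C., and Yao, Q. (2012), "Factor Modeling for High-Dimensional Time Series: Inference for the Number of Factors," *Annals of Statistics*, 40, 694–726.

Lee, C. E., and Shao, X. (2018), "Martingale Difference Divergence Matrix and Its Application to Dimension Reduction for Stationary Multivariate Time Series," *Journal of the American Statistical Association*, 113, 216–229.

Mörters, P., and Peres, Y. (2010), *Brownian Motion*, Cambridge: Cambridge University Press.

Pan, J., and Yao, Q. (2008), "Modelling Multiple Time Series via Common Factors," *Biometrika*, 95, 365–379.

Peña, D., and Poncela, P. (2006), "Nonstationary Dynamic Factor Analysis," *Journal of Statistical Planning and Inference*, 136, 1237–1257.

Székely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007), "Measuring and Testing Dependence by Correlation of Distances," *Annals of Statistics*, 35, 2769–2794.

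Wang, Q., and Phillips, P. C. B. (2012), "A Specification Test for Nonlinear Nonstationary Models," *Annals of Statistics*, 40, 727–758.

Zhang, R., Robinson, P., and Yao, Q. (2019), "Identifying Cointegration by Eigenanalysis," *Journal of the American Statistical Association*, 114, 916–927.

Zhu, C., Zhang, X., Yao, S., and Shao, X. (2020), "Distance-Based and RKHS-Based Dependence Metrics in High Dimension," *Annals of Statistics*, 48, 3366–3394.
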